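# Long Sequences Make Ranking Easier: The Minimax Regret of Logistic Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual cascading bandits with logistic outcomes, sequences of flexible length, and position-dependent rewards and losses. Let $d$ be the dimension, $T$ the horizon, $b$ the allowed sequence length, and $D$ a bound on the norm of the unknown parameter. The original regret bound for this model grows like $\sqrt{bT}$, with a coefficient exponential in $D$. Later bounds for logistic cascades have the form $\tilde O(d\sqrt T+d^2e^D)$. We give an algorithm with regret $\tilde O(d\sqrt T+d^2\sqrt{e^D/b})$ for all admissible rewards and losses. This bound decreases with $b$, and has no exponential term once $b\ge e^D$. We prove a lower bound that matches it up to logarithmic factors whenever $d$ is at least polylogarithmic in $bT$. We also show that algorithms which rank by upper confidence bounds cannot attain this rate.

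## 1 Introduction

In the cascade model of learning to rank (Kveton et al., 2015), a system commits to an ordered list of items, which are tried in turn until one succeeds. Santara, Gentile, Aggarwal and Li (2021) extended the model to applications such as payment routing, where lists may be long and each attempt has a cost. In their version a late success earns less than an early one, a long unsuccessful list loses more than a short one, and the learner chooses the length subject to a budget $b$.

Long lists are most useful when individual items rarely succeed. Under a logistic model, rare successes require a parameter of large norm $D$, and known regret bounds are exponential in $D$. Previous work has treated $b$ and $e^D$ as two separate costs. We show that the first offsets the second.

**Our contribution.** We work in the setting of the main theorem of Santara et al. (2021), with no further assumption on contexts, rewards or losses.

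- We obtain regret $\tilde O(d\sqrt T+d^2\sqrt{e^D/b})$ with high probability (Theorem 1). No term of the bound increases with $b$. If each round offers at most $db$ items, the regret is $O(d\sqrt T\log(DT/\delta))$, where $\delta$ is the failure probability.
- We show that the minimax regret is $\min\{T,\ d\sqrt T+d^2\sqrt{e^D/b}\}$ up to logarithmic factors, provided $d\gtrsim\log^3(2bT)$ (Theorem 2 and Corollary 1).
- We show that ranking by upper confidence bounds incurs linear regret for order $e^{D/2}$ rounds, however large $b$ is (Proposition 1).

**Related work.** Vial et al. (2022) used variance-aware confidence sets to reduce the dependence on list length in cascading bandits. Liu et al. (2023) obtained $\tilde O(d\sqrt T)$ regret for linear click probabilities. For logistic-type models, Choi et al. (2023) and Liu et al. (2025) obtained a leading term $\tilde O(d\sqrt T)$ and moved the inverse curvature of the link, which is of order $e^D$, to an additive term. These two papers are the closest to ours. Section 3 compares the bounds, and Appendix C credits the techniques we borrow.

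## 2 Setting and Main Notation

In round $t=1,\dots,T$ the learner receives a finite set $A_t$ of items in the Euclidean unit ball of $\mathbb R^d$, an integer budget $b_t\ge1$, and rewards and losses
$$1\ge r_{1,t}\ge r_{2,t}\ge\dots\ge0\ge\ell_{0,t}\ge\ell_{1,t}\ge\dots\ge-1 .$$
All of these may depend on the past. The learner plays a sequence $J_t=\langle x_1,\dots,x_s\rangle$ of distinct items of $A_t$, with $0\le s\le b_t$.

If the first success is at position $i$, the learner earns $r_{i,t}$ and the items $x_1,\dots,x_i$ are *observed*. If there is no success, it earns $\ell_{s,t}$ and all $s$ items are observed.

Throughout, $b$ is a known integer with $1\le b\le b_t$ for all $t$. For a constant budget we take $b$ to be that budget. The choice $b=1$ is always valid, and we need no upper bound on $b_t$.

### 2.1 Generative model

Given the past and $J_t$, item $x$ succeeds with probability $p(x)$, independently of the other items. For any $q:A_t\to[0,1]$ and $J=\langle x_1,\dots,x_s\rangle$, put
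$$\Pi_i(q)=\prod_{j<i}(1-q(x_j)),\qquad E_t(J,q)=\sum_{i=1}^s r_{i,t}\,\Pi_i(q)\,q(x_i)+\ell_{s,t}\,\Pi_{s+1}(q).$$
Then $E_t(J,p)\in[-1,1]$ is the expected reward of $J$. The Bayes optimal sequence $J_t^*$ maximizes it over sequences of length at most $b_t$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(E_t(J_t^*,p)-E_t(J_t,p)\big).$$

### 2.2 Parametric model

We have $p(x)=\sigma(u^\top x)$, where $\sigma(\Delta)=1/(1+e^{-\Delta})$. The unknown vector $u$ lies in $\mathcal B=\{w\in\mathbb R^d:\|w\|\le D\}$, and $D\ge1$ is known. We write $v(x)=p(x)(1-p(x))$.

The *feedback* from a sequence $J$ is the position of its first success, or $0$ if there is none. We denote its law under parameter $w$ by $P_w^J$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

## 3 Independent Outcomes

Maximizing $E_t(\cdot,q)$ only requires sorting.

**Lemma 1** (Santara et al., 2021, Lemma 1). *Sort $A_t$ in non-increasing order of $q$. Some prefix of this order, possibly empty, maximizes $E_t(\cdot,q)$ over sequences of length at most $b_t$.*

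Fix $\delta\in(0,1)$, and set $\Lambda=\log(8DT/\delta)$ and $\beta=9d\Lambda$. Let $L_t(w)$ be the negative log-likelihood, under $w$, of the outcomes observed before round $t$. Define
$$\mathcal C_t=\Big\{w\in\mathcal B:\ L_t(w)\le\min_{\mathcal B}L_t+\beta\Big\},$$
$$\bar\Delta_t(x)=\max_{w\in\mathcal C_t}w^\top x,\qquad \omega_t(x)=\min\Big\{1,\max_{w,w'\in\mathcal C_t}(w-w')^\top x\Big\}.$$
An item is *wide* in round $t$ if $\omega_t(x)=1$.

Let $\mu_t$ be the probability measure on $\mathcal B$ with density proportional to $e^{-L_t}$. Our forecast of the feedback from $J$ is $\hat P_t^J=\int P_w^J\,d\mu_t(w)$.

---

**Algorithm 1.** Upper confidence ranking with audits.

**Input:** $T,\delta,D,b$, and an integer $m\ge1$. Set $\epsilon=\min\{1/m,\sqrt{d\Lambda/(mT)}\}$.

**For** $t=1,\dots,T$:

1. Receive $A_t$, $b_t$, and the rewards and losses.
2. Sort the wide items in non-increasing order of $\bar\Delta_t$, and take the first $mb$ of them (all of them if there are fewer).
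   - Cut these items into consecutive sequences $Q_1,\dots,Q_k$ of length $b$, the last possibly shorter. Call them *probes*. Thus $0\le k\le m$.
   - Call the remaining wide items *left over*.
   - For the item $x$ at position $i$ of $Q_j$, set $\hat\pi(x)=\hat P_t^{Q_j}(i)$.
3. With probability $k\epsilon$, *audit*: play a uniformly random probe.
4. If there is no audit, follow the first rule that applies.
   - (a) If some item $x$ in a probe has $\hat\pi(x)\ge1/4$, play $\langle x\rangle$.
   - (b) If some probe has $\hat P_t^{Q_j}(0)\le1/2$, play that probe.
   - (c) If some left-over item has $\bar\Delta_t(x)\ge-\log b$, play $Q_1$.
   - (d) Play a maximizer of $E_t(\cdot,q)$ of length at most $b_t$, where
   $$q(x)=\begin{cases}\min\{\sigma(\bar\Delta_t(x)),\,6\hat\pi(x)\}&\text{if $x$ is in a probe,}\\ \sigma(\bar\Delta_t(x))&\text{otherwise.}\end{cases}$$
5. Observe the feedback and form $L_{t+1}$.

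---

The difficult items are the wide ones whose success probability might exceed $1/b$. When there are many of them, rule (c) tests $b$ of them in a single round.

When there are few, they cannot fill a list, and testing them until they cease to be wide would cost too much. But then they all fit in the probes, so occasional audits suffice to keep the forecasts accurate on all of them. Rule (d) uses these forecasts to cap their upper confidence bounds. Rules (a) and (b) handle probes in which an early success is likely to hide the later items.

The following is our main result.

**Theorem 1.** *For every $u\in\mathcal B$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le C\left(d\Lambda\sqrt T+\sqrt{md\Lambda T}+(d\Lambda+D)^2\sqrt{\frac{e^D}{b}}\right),\qquad\Lambda=\log\frac{8DT}{\delta}.$$
*If $|A_t|\le mb$ for all $t$, the last term can be omitted.*

**Remark 1.** With $m=d$ the middle term is at most the first. The regret is then $O(d\Lambda\sqrt T)$ whenever $|A_t|\le db$ for all $t$. More generally, if $|A_t|\le K$, the choice $m=\lceil K/b\rceil$ gives regret $O(d\Lambda\sqrt T+\sqrt{d\Lambda TK/b})$, which depends on $D$ only logarithmically.

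**Remark 2.** The quantities $\bar\Delta_t$ and $\omega_t$ are obtained from convex programs, and the forecasts are integrals against a log-concave density. We assume they are computed exactly. A round is more expensive than the online Newton updates of Santara et al. (2021), so our improvement is statistical.

**Regret bound comparison.** For a constant budget $b$, the bounds are as follows. We suppress logarithmic factors and powers of $D$.

| Work | Rewards | Regret |
|---|---|---|
| Santara et al. (2021), Theorem 1 | as in Section 2 | $e^{D/2}d\sqrt{bT}+e^{3D/2}d^{3/2}\sqrt T$ |
| Liu et al. (2025) | variance-modulated smoothness, including vanilla cascades | $d\sqrt T+d^2e^D$ |
| Theorem 1 | as in Section 2 | $d\sqrt T+d^2\sqrt{e^D/b}$ |

Our additive term is smaller than that of Liu et al. (2025) by a factor $\sqrt{be^D}$. The term $d\sqrt T$ dominates our bound from $T\approx d^2e^D/b$ onwards, and dominates theirs from $T\approx d^2e^{2D}$.

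## 4 Lower Bounds

In this section $b_t=b$, and rewards and losses do not depend on $t$. Santara et al. (2021) consider two scenarios:

- *Vanilla:* $r_j=1$ and $\ell_j=0$.
- *Exponential:* $r_j=2^{1-j}$ and $\ell_j=\frac45\,2^{-j}-1$.

Both satisfy $r_b-\ell_0\ge1/5$.

**Theorem 2.** *In each of the following cases there is a fixed item set on which every algorithm obeys the stated bound for some $u\in\mathcal B$.*

1. *In the Exponential scenario, $\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,d\sqrt T\}$.*
2. *Suppose that $r_b-\ell_0\ge1/5$, that $9\le a\le\frac12\log(e^D/b)$, and that $d\ge17a^2\log(2bT)$. Then $\mathbb E\,\mathrm{Reg}_T\ge c\min\{T,d^2e^a/a^4\}$.*

**Corollary 1.** *Let $\mathcal R=\min\{T,\ d\sqrt T+d^2\sqrt{e^D/b}\}$, and suppose $d\ge C\log^3(2bT)$. The minimax expected regret with budget $b$ lies between $c\,\mathcal R/\log^4(2T)$ and $C\,\mathcal R\log^2(2bT)$. This holds both for the worst case over rewards and losses and for the Exponential scenario alone.*

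Rule (d) may score an item below its true success probability. The next result shows that some such departure from optimism is necessary.

Call an algorithm *optimistic* if it plays a maximizer of $E_t(\cdot,q_t)$ in every round, for scores $q_t$ with the following property: for every $u\in\mathcal B$ and every $t$, with probability at least $3/4$ we have $q_t\ge p$ on $A_t$. This is the principle behind the algorithm of Santara et al. (2021) and its successors.

**Proposition 1.** *Consider the Exponential scenario with any budget $b$. Let $T\le e^{D/2}/22$ and $d\ge1+D^2\log(2T)$. There is an instance with $|A_t|=1$ on which every optimistic algorithm has $\mathbb E\,\mathrm{Reg}_T\ge T/5$.*

Take $T$ as large and $d$ as small as the proposition allows. On the same instance, Algorithm 1 with $m=1$ has regret $\sqrt T\,\mathrm{polylog}(T)$.

## 5 Conclusions

In logistic cascading bandits with budget $b$, the worst-case price of the nonlinear link is $d^2\sqrt{e^D/b}$, up to logarithmic factors and outside very low dimension. A larger budget therefore makes learning easier, but a learner must depart from optimism to benefit in general.

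We have not determined the rate in very low dimension or the optimal dependence on $|A_t|$. We also do not treat the dependent-outcome model of Santara et al. (2021).

## A Analysis of Algorithm 1

We start with a perturbation bound for the expected reward. For a sequence $J$ and a function $a\ge0$ on items, define
$$\Gamma_p(J,a)=\mathbb E\,\min\Big\{1,\sum_{x\text{ observed}}a(x)\Big\},$$
where $J$ is played under success probabilities $p$. This quantity is monotone and subadditive in $a$, and is at most $\sum_{x\in J}a(x)$.

**Lemma 2.** *For any $p,q:A_t\to[0,1]$ and any $J$,*
$$E_t(J,q)-E_t(J,p)\le4\,\Gamma_p\big(J,(q-p)_+\big).$$

*Proof.* Drop the index $t$. Write $p_i,q_i$ for the values at position $i$, and put $a_i=(q_i-p_i)_+$ and $\Gamma=\Gamma_p(J,(q-p)_+)$. Define $W_{s+1}(q)=\ell_s$ and $W_i(q)=q_ir_i+(1-q_i)W_{i+1}(q)$. Then $W_1(q)=E(J,q)$ and $0\le r_i-W_{i+1}(q)\le2$. Moreover,
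$$W_i(q)-W_i(p)=(q_i-p_i)\big(r_i-W_{i+1}(q)\big)+(1-p_i)\big(W_{i+1}(q)-W_{i+1}(p)\big).$$
If $\sum_ia_i\le1$, unrolling this identity gives the bound $2\sum_i\Pi_i(p)a_i=2\Gamma$.

Otherwise let $k$ be the first index with $a_1+\dots+a_k>1$. Unrolling up to $k$ gives the bound $2\sum_{i<k}\Pi_i(p)a_i+2\Pi_k(p)$. The sum is at most $\Gamma$ because $a_1+\dots+a_{k-1}\le1$. Also $\Pi_k(p)\le\Gamma$, because the minimum in $\Gamma$ equals $1$ when position $k$ is observed. ∎

For distributions on a finite set, let $\mathsf H(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$. Their total variation distance is at most $\sqrt{\mathsf H(P,P')}$. Let $h(\Delta,\Delta')$ be the value of $\mathsf H$ for the Bernoulli laws with means $\sigma(\Delta)$ and $\sigma(\Delta')$.

**Lemma 3.**

1. *For all $\Delta,\Delta'$, we have $\sigma'(\Delta)\min\{1,(\Delta-\Delta')^2\}\le20\,h(\Delta,\Delta')$.*
2. *If $\theta\le-D/2-3$, $\Delta\le\theta-1$ and $\Delta'\le D$, then $e^\theta(\Delta'-\theta)_+\le24\,h(\Delta,\Delta')$.*

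*Proof.* Write $p=\sigma(\Delta)$, $p'=\sigma(\Delta')$ and $v=p(1-p)=\sigma'(\Delta)$.

For part 1, $h$ increases as $\Delta'$ moves away from $\Delta$, so we may assume $a=|\Delta-\Delta'|\le1$. Since $|\sigma''|\le\sigma'$, we have $|p-p'|\ge v(1-e^{-a})\ge(1-1/e)va$. Also $p'\le ep$ and $1-p'\le e(1-p)$. Hence
$$h\ge\frac{(p-p')^2}{(1+\sqrt e)^2}\Big(\frac1p+\frac1{1-p}\Big)\ge\frac{(1-1/e)^2}{(1+\sqrt e)^2}\,va^2\ge\frac{va^2}{20}.$$

For part 2, assume $\Delta'>\theta$. Then $p/p'\le\sigma(\theta-1)/\sigma(\theta)\le1/2$, so
$$h\ge(1-2^{-1/2})^2p'\ge\min\{1,e^{\Delta'}\}/24 .$$
On the other hand, $e^\theta(\Delta'-\theta)\le e^{\Delta'}$. Since $D\le2|\theta|$ and $|\theta|\ge3$, we also have $e^\theta(\Delta'-\theta)\le3|\theta|e^{-|\theta|}\le1$. ∎

List the observed items of all rounds chronologically as $x_1,\dots,x_N$, with outcomes $y_1,\dots,y_N$. Conditionally on everything that precedes it, $y_n$ is Bernoulli with mean $p(x_n)$. Let $N_t$ be the number of observations before round $t$. The forecast error on the probes of round $t$ is
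$$H_t=\sum_{j=1}^k\mathsf H\big(P_u^{Q_j},\hat P_t^{Q_j}\big).$$

The next lemma collects the concentration facts we need. None of them involves the budgets.

**Lemma 4.** *With probability at least $1-\delta/2$, all of the following hold.*

1. *In each round, the observed items that fail satisfy $\sum p(x)\le\sum-\log(1-p(x))\le\Lambda$.*
2. *$\sum_{n\le N}p(x_n)\le2(T+\Lambda)$.*
3. *For all $t$, we have $u\in\mathcal C_t$, and every $w\in\mathcal C_t$ satisfies $\sum_{n\le N_t}h(u^\top x_n,w^\top x_n)\le6\beta$.*
4. *$\sum_tH_t\le6d\Lambda/\epsilon$.*

*Proof.* We exclude four events, each of probability at most $Te^{-\Lambda}\le\delta/8$. We repeatedly use $\Lambda>2$, and Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $e^z$ with probability at most $e^{-z}$.

*Part 1.* A violation in round $t$ requires every item to fail in the shortest prefix of $J_t$ with $\sum-\log(1-p(x))>\Lambda$. This has probability at most $e^{-\Lambda}$.

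*Part 2.* A Bernoulli variable $y$ with mean $p$ has $\mathbb Ee^{-y}\le e^{-p/2}$. So $\exp\sum_n(p(x_n)/2-y_n)$ is a supermartingale. Apply Ville's inequality and use $\sum_ny_n\le T$.

*Part 3.* Put $\eta=1/(2TD\Lambda)\le1/4$. A success contributes at most $D+1$ to $L_t(u)$. By part 1, for all $t\le T+1$,
$$L_t(u)\le T(\Lambda+D+1)\le1/\eta .$$
The loss $\phi(\Delta)=\log(1+e^{\pm\Delta})$ of one observation satisfies $\sigma'\le|\phi'|\le\phi$. The curve $\Delta\mapsto(\sqrt{\sigma(\Delta)},\sqrt{1-\sigma(\Delta)})$ has squared speed $\sigma'(\Delta)/4$. Therefore $\|w-w'\|\le\eta$ implies
$$L_t(w')\le e^\eta L_t(w)\le(1+2\eta)L_t(w),\qquad\sum_{n\le N_t}h(w^\top x_n,w'^\top x_n)\le\eta^2L_t(w).\tag{1}$$

Fix an $\eta$-net $\mathcal N\subset\mathcal B$ of size at most $(3D/\eta)^d\le e^{3d\Lambda}$. For fixed $w'$, the square root of the likelihood ratio of $w'$ to $u$ at observation $n$ has conditional mean $1-h/2\le e^{-h/2}$, where $h=h(u^\top x_n,w'^\top x_n)$. By Ville's inequality and a union bound, except with probability $e^{-\Lambda}$,
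$$\sum_{n\le N_t}h(u^\top x_n,w'^\top x_n)\le L_t(w')-L_t(u)+8d\Lambda\quad\text{for all $t$ and all }w'\in\mathcal N.\tag{2}$$

Apply (2) to a net point within $\eta$ of a minimizer of $L_t$. The left side is nonnegative, so (1) gives $L_t(u)\le\min_{\mathcal B}L_t+2+8d\Lambda$. Thus $u\in\mathcal C_t$.

Now let $w\in\mathcal C_t$, and let $w'$ be a net point within $\eta$ of $w$. Then $L_t(w)\le L_t(u)+\beta$, and (1) gives $L_t(w')\le L_t(u)+3\beta/2+2$. So the sum in (2) is at most $5\beta/2$. The sum in (1) is at most $\eta+\eta^2\beta\le\beta/2$. Since $\sqrt h$ is a metric, the sum in the statement is at most $2(5\beta/2+\beta/2)=6\beta$.

*Part 4.* Let $o_t$ be the feedback in round $t$. Bayes' rule gives $\prod_t\hat P_t^{J_t}(o_t)=\int e^{-L_{T+1}}d\mu_1$.

The set $u+\frac{\eta}{2D}(\mathcal B-u)$ lies in $\mathcal B$ and has $\mu_1$-measure $(\eta/2D)^d\ge e^{-3d\Lambda}$. By (1), $L_{T+1}\le L_{T+1}(u)+2$ on this set. Hence
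$$\sum_t\log\frac{P_u^{J_t}(o_t)}{\hat P_t^{J_t}(o_t)}\le3d\Lambda+2\le4d\Lambda .$$
Condition on everything before step 3 of round $t$. This determines $H_t$, and each probe is then played with probability at least $\epsilon$. So $\big(\hat P_t^{J_t}(o_t)/P_u^{J_t}(o_t)\big)^{1/2}$ has conditional mean at most $1-\epsilon H_t/2\le e^{-\epsilon H_t/2}$. By Ville's inequality, $\epsilon\sum_tH_t\le4d\Lambda+2\Lambda$, except with probability $e^{-\Lambda}$. ∎

We charge the regret of a round to the items observed in it. Define
$$\psi_t(x)=\begin{cases}\min\{e^{\bar\Delta_t(x)},1/b\}&\text{if $|A_t|>mb$, $x$ is wide, and $u^\top x\le0$,}\\0&\text{otherwise,}\end{cases}$$
and let the charge of $x$ be $g_t(x)=v(x)\omega_t(x)+\psi_t(x)$.

**Lemma 5.** *If $u\in\mathcal C_t$ and round $t$ is not an audit, then*
$$E_t(J_t^*,p)-E_t(J_t,p)\le48\,\Gamma_p(J_t,g_t)+128H_t .$$

*Proof.* The left side is at most $2$, so we may assume $H_t\le1/64$. Then every entry of every forecast $\hat P_t^{Q_j}$ is within $1/8$ of the true probability.

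For the item $x$ at position $i$ of $Q_j$, let
$$\pi(x)=P_u^{Q_j}(i)=\Pi_i(p)\,p(x),\qquad\chi(x)=\big(\sqrt{\pi(x)}-\sqrt{\hat\pi(x)}\big)^2 .$$
Set $\chi=0$ outside the probes. Then
$$\sum_x\chi(x)\le H_t,\qquad\pi\le2\hat\pi+2\chi,\qquad\hat\pi\le2\pi+2\chi.\tag{3}$$
Every item in a probe is wide, so it has $g_t(x)\ge v(x)$.

*Rule (a).* Here $p(x)\ge\pi(x)\ge1/8$. No sequence earns more than $r_{1,t}$, so the regret is at most
$$2(1-p(x))\le16\,v(x)\le16\,\Gamma_p(J_t,g_t).$$

*Rules (b) and (c).* A probe of some length $s$ is played. Since rule (a) did not apply, $\pi\le3/8$ on it. Let $i$ be the last position with $\Pi_i(p)\ge3/4$. The first $i$ items are all observed with probability at least $3/4$. Each of them has $p(x)\le\frac43\pi(x)\le\frac12$, and hence $v(x)\ge p(x)/2$. There are two cases.

- If $\Pi_{i+1}(p)<3/4$, the success probabilities of these items sum to more than $1/4$. Their charges then sum to at least $1/8$.
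- Otherwise $i=s$ and $P_u^{J_t}(0)\ge3/4$. Then $\hat P_t^{J_t}(0)\ge5/8$, so the rule used was (c). Consequently $|A_t|>mb$ and $s=b$, and by the sorting in step 2 all items of $J_t$ have $\bar\Delta_t\ge-\log b$. Each of them has $\psi_t=1/b$, so their charges sum to at least $1$.

In both cases $\Gamma_p(J_t,g_t)\ge3/32$, so $48\,\Gamma_p(J_t,g_t)\ge2$.

*Rule (d).* Since rule (b) did not apply, every probe has $P_u^{Q_j}(0)\ge3/8$. By (3), an item in a probe therefore has $p\le\frac83\pi\le6\hat\pi+6\chi$. Every item has $p\le\sigma(\bar\Delta_t)$, because $u\in\mathcal C_t$. Thus $(p-q)_+\le6\chi$ on $A_t$. Lemma 2, with $p$ and $q$ exchanged, gives
$$E_t(J_t^*,p)\le E_t(J_t^*,q)+24H_t\le E_t(J_t,q)+24H_t .$$

Next we show that $(q-p)_+\le12g_t+12\chi$ on $A_t$.

- For an item in a probe, (3) gives $q\le12p+12\chi$. Hence $(q-p)_+\le q(1-p)\le12v+12\chi$.
- For a left-over item, $u^\top x\le\bar\Delta_t(x)<-\log b\le0$, since rule (c) did not apply. Hence $q(x)\le e^{\bar\Delta_t(x)}=\psi_t(x)$.
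- For an item that is not wide, put $a=\bar\Delta_t(x)-u^\top x$, so that $0\le a\le\omega_t(x)<1$. Then $q\le ep$ and $q-p=q(1-p)(1-e^{-a})\le e\,v\,\omega_t$.

Lemma 2 now gives $E_t(J_t,q)-E_t(J_t,p)\le48\,\Gamma_p(J_t,g_t)+48H_t$. Adding the two bounds proves the claim. ∎

It remains to sum the two parts of the charge. Write $v_n=v(x_n)$ and $\omega_n=\omega_t(x_n)$, where $t$ is the round of observation $n$.

**Lemma 6.** *On the event of Lemma 4, $\sum_{n\le N}v_n\omega_n^2\le Cd^2\Lambda^2$.*

*Proof.* For observation $n$ in round $t$, choose $w\in\mathcal C_t$ maximizing $|(w-u)^\top x_n|$, and put $\xi_n=w-u$. Then $\|\xi_n\|\le2D$ and $\omega_n^2\le4\min\{1,(\xi_n^\top x_n)^2\}$.

Set $\rho=121\beta$. We have
$$\sum_{k<n}v_k\min\{1,(\xi_n^\top x_k)^2\}\le120\beta+\Lambda\le\rho.\tag{4}$$
Indeed, earlier rounds contribute at most $120\beta$ by Lemmas 3(1) and 4(3). The earlier observations of round $t$ are failures, so they contribute at most $\Lambda$ by Lemma 4(1).

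Define $M_0=I/(4D^2)$ and
$$z_n=2\,x_n^\top M_{n-1}^{-1}x_n,\qquad M_n=M_{n-1}+\frac{v_n\,x_nx_n^\top}{\rho\max\{1,z_n\}} .$$
Fix $n$. We claim that for $0\le k<n$,
$$\xi_n^\top M_k\xi_n\le1+\frac1\rho\sum_{j\le k}v_j\min\{1,(\xi_n^\top x_j)^2\}\le2 .$$
The second inequality is (4), and the first holds for $k=0$. If the claim holds for $k-1$, Cauchy–Schwarz gives $(\xi_n^\top x_k)^2\le z_k$. So $(\xi_n^\top x_k)^2/\max\{1,z_k\}\le\min\{1,(\xi_n^\top x_k)^2\}$, which proves the claim for $k$.

Taking $k=n-1$ gives $(\xi_n^\top x_n)^2\le z_n$. Hence $v_n\omega_n^2\le8\rho\alpha_n$, where $\alpha_n=v_n\min\{1,z_n\}/(2\rho)\le1$.

By construction, $\det M_n=(1+\alpha_n)\det M_{n-1}$. By Lemma 4(2), $\mathrm{tr}(M_N-M_0)\le2(T+\Lambda)/\rho\le T/4$. Therefore
$$\sum_n\alpha_n\le2\log\frac{\det M_N}{\det M_0}\le2d\log(1+D^2T)\le4d\Lambda ,$$
and $\sum_nv_n\omega_n^2\le32\rho d\Lambda$. ∎

The next lemma produces the square root in $\sqrt{e^D/b}$. For $\zeta\le0$, let $n_t(\zeta)$ be the number of wide items observed in round $t$ with $u^\top x\le0$ and $\bar\Delta_t(x)\ge\zeta$.

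**Lemma 7.** *On the event of Lemma 4, for every $\zeta\le0$,*
$$\sum_t\min\{1,e^\zeta n_t(\zeta)\}\le C(d\Lambda+D)^2e^{(D+\zeta)/2}.$$

*Proof.* Put $\theta=(\zeta-D)/2-3$, so that $e^{\zeta-\theta}=e^3e^{(D+\zeta)/2}$. Call a counted item *deep* if $u^\top x\le\theta-1$. Since $\min\{1,\cdot\}$ is subadditive, we may treat the deep items and the others separately.

A counted item that is not deep has $v(x)\ge e^{\theta-1}/4$ and $\omega_t(x)=1$. By Lemma 6 there are at most $Cd^2\Lambda^2e^{-\theta}$ such observations. They contribute at most $Cd^2\Lambda^2e^{\zeta-\theta}$.

Let $S_t$ be the set of deep items counted in round $t$. If $\zeta<\theta$, then $\theta<-D$ and there are no deep items. So assume $\zeta\ge\theta$. Define
$$F_t(w)=\sum_{t'<t}\ \sum_{x\in S_{t'}}(w^\top x-\theta)_+,\qquad\lambda=\frac{(144\beta+D)\,e^{-\theta}}{D}\ge e^{-\zeta}.$$
The function $F_t$ is convex and nonnegative, and $F_t(u)=0$. By Lemmas 3(2) and 4(3), every $w\in\mathcal C_t$ has $F_t(w)\le144\beta e^{-\theta}\le\lambda D$.

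Let $c_t$ minimize $\lambda\|w\|^2+F_t(w)$ over $\mathbb R^d$, and let $\Phi_t$ be the minimum value. Then $\Phi_1=0$, and evaluating at $u$ gives $\Phi_{T+1}\le\lambda D^2$.

We first show that $c_t$ scores every item of $S_t$ well above $\theta$. The vector $-2\lambda c_t$ is a subgradient of $F_t$ at $c_t$. So for $w\in\mathcal C_t$,
$$-2\lambda\,c_t^\top(w-c_t)\le F_t(w)-F_t(c_t)\le\lambda D .$$
It follows that
$$\|2c_t-w\|^2=\|w\|^2-4c_t^\top(w-c_t)\le D^2+2D\le(D+1)^2 .$$
For $x\in S_t$, choose $w\in\mathcal C_t$ with $w^\top x\ge\zeta$. Then $2c_t^\top x\ge w^\top x-(D+1)$, and so
$$c_t^\top x\ge\frac{\zeta-D-1}2\ge\theta+2.\tag{5}$$

Next, strong convexity gives
$$\Phi_{t+1}\ge\Phi_t+\lambda\|c_{t+1}-c_t\|^2+\sum_{x\in S_t}(c_{t+1}^\top x-\theta)_+ .$$
If $\|c_{t+1}-c_t\|\ge1$, the increase is at least $\lambda$. Otherwise, (5) shows that each term of the last sum is at least $1$. In either case $\Phi_{t+1}-\Phi_t\ge\min\{\lambda,|S_t|\}$. Summing over $t$,
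$$\sum_t\min\{1,e^\zeta|S_t|\}\le e^\zeta\sum_t\min\{\lambda,|S_t|\}\le e^\zeta\lambda D^2=D(144\beta+D)\,e^{\zeta-\theta}.$$
This is of the required order. ∎

**Proof of Theorem 1.** If $T<md\Lambda$, then $\mathrm{Reg}_T\le2T\le2\sqrt{md\Lambda T}$. So assume $T\ge md\Lambda$. Then $\epsilon=\sqrt{d\Lambda/(mT)}$ and $\Lambda\le T$.

Let $O_t$ be the set of items observed in round $t$, and put $Z_t=\min\{1,\sum_{x\in O_t}g_t(x)\}$. Given everything up to the choice of $J_t$, the mean of $Z_t$ is $\Gamma_p(J_t,g_t)$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$,
$$\sum_t\Gamma_p(J_t,g_t)\le\sum_tZ_t+\sqrt{T\Lambda},\qquad\#\{\text{audits}\}\le m\epsilon T+\sqrt{T\Lambda}.$$
Intersect this event with that of Lemma 4. An audit costs at most $2$, so Lemmas 4 and 5 give
$$\mathrm{Reg}_T\le2m\epsilon T+\frac{768\,d\Lambda}\epsilon+50\sqrt{T\Lambda}+48\sum_tZ_t\le C\sqrt{md\Lambda T}+48\sum_tZ_t.\tag{6}$$
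Moreover,
$$\sum_tZ_t\le\sum_nv_n\omega_n+\sum_t\min\Big\{1,\sum_{x\in O_t}\psi_t(x)\Big\}.$$

By Cauchy–Schwarz and Lemmas 4(2) and 6, the first sum is at most
$$\Big(\sum_nv_n\Big)^{1/2}\Big(\sum_nv_n\omega_n^2\Big)^{1/2}\le Cd\Lambda\sqrt T .$$

The second sum vanishes if $|A_t|\le mb$ for all $t$. In general, put $\zeta_j=-\log b-j$ for $j\ge0$. Assign each item with $\psi_t(x)>0$ to the least $j$ such that $\bar\Delta_t(x)\ge\zeta_j$. Then $\psi_t(x)\le e\cdot e^{\zeta_j}$. By Lemma 7, the second sum is at most
$$e\sum_{j\ge0}\sum_t\min\{1,e^{\zeta_j}n_t(\zeta_j)\}\le C(d\Lambda+D)^2\sqrt{\frac{e^D}b}\ \sum_{j\ge0}e^{-j/2}.$$
Substituting both bounds into (6) completes the proof. ∎

## B Proofs of the Lower Bounds

We use the following standard fact, which follows from Taylor's theorem applied to $\log(1+e^\Delta)$. The KL divergence between Bernoulli laws with logits $\Delta$ and $\Delta'$ is at most $\frac12(\Delta-\Delta')^2\max\sigma'$, where the maximum is over the interval between them. Recall also that $\sigma'(\Delta)\le\min\{1/4,e^\Delta\}$.

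**Proof of Theorem 2, part 1.** Let $\gamma=\min\{1,d/(2\sqrt T)\}$. The items are $y/\sqrt d$ for $y\in\{\pm1\}^d$. The parameter is $u_\nu=\gamma\nu/\sqrt d$, with $\nu$ uniform on $\{\pm1\}^d$. All logits lie in $[-1,1]$, and the best item is $x^*=\nu/\sqrt d$.

For a nonempty sequence, summation by parts gives
$$E_t(J,p)=r_1-\sum_{j<s}(r_j-r_{j+1})\Pi_{j+1}(p)-(r_s-\ell_s)\Pi_{s+1}(p).$$
The weights on the $\Pi_j(p)$ are nonnegative, and the weight on $\Pi_2(p)$ is at least $1/2$.

Let $x_1=y/\sqrt d$ be the first item of $J$. Swap it with $x^*$ if $x^*$ is in $J$, and replace it by $x^*$ otherwise. This increases no $\Pi_j(p)$, and lowers $\Pi_2(p)$ by $p(x^*)-p(x_1)$. Since $\sigma'\ge1/6$ on $[-1,1]$, the regret of $J$ is at least
$$\tfrac12\big(p(x^*)-p(x_1)\big)\ge\frac\gamma{6d}\,\#\{i:y_i\ne\nu_i\}.$$
The empty sequence has regret at least $2/5$, by comparison with $\langle x^*\rangle$. So it obeys the same bound with $y=(1,\dots,1)$.

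A round yields at most $1/\sigma(-1)\le4$ observations in expectation. Flipping one coordinate of $\nu$ changes each logit by $2\gamma/d$. By the chain rule, the KL divergence between the two resulting laws of the interaction is at most $4T\cdot\frac18(2\gamma/d)^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $1/2$.

Thus $\mathbb P(y_i\ne\nu_i)\ge1/4$ for every coordinate and every round. The expected regret, averaged over $\nu$, is at least $\gamma T/24$. ∎

**Proof of Theorem 2, part 2.** Put $n=d-2\ge16a^2\log(2bT)$ and $\tau=a+\log(b/40)$. Then
$$\tau>0,\qquad\tau+a\le D-1,\qquad be^{-\tau}=40e^{-a}.$$
For $y,\nu\in\{\pm1\}^n$ and $j\in\{1,\dots,b\}$, define
$$x_{y,j}=D^{-1/2}\big(\sqrt\tau,\ \sqrt{a/n}\,y,\ j/b\big),\qquad u_\nu=D^{1/2}\big(-\sqrt\tau,\ \sqrt{a/n}\,\nu,\ 0\big).$$
These vectors satisfy the norm constraints, and $u_\nu^\top x_{y,j}=-\tau+a\,\nu^\top y/n$. Every round offers all the items $x_{y,j}$, and $\nu$ is uniform.

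The $b$ items $x_{\nu,j}$ all fail with probability $(1+40/b)^{-b}\le1/41$. So the optimal expected reward is at least $r_b-2/41$.

Call an item *aligned* if $\nu^\top y>n/a$, that is, if its logit exceeds $1-\tau$. A sequence with no aligned item succeeds with probability at most $be^{1-\tau}=40e^{1-a}\le1/40$. Its expected reward is at most $\ell_0+2/40$, so its regret is at least $1/10$.

Let
$$T_0=\min\Big\{T,\Big\lfloor\frac{n^2e^a}{4000\,a^4}\Big\rfloor\Big\}.$$
The quantity inside the floor exceeds $1$. Let $\mathcal E$ be the event that some sequence played in the first $T_0$ rounds contains an aligned item. It suffices to show that $\mathbb P(\mathcal E)\le2/7$, since the average regret is then at least $T_0/14$.

Consider the truncated model in which each logit $\Delta$ is replaced by $\min\{\Delta,1-\tau\}$. It agrees with the true model until an aligned item is played. So $\mathcal E$ has the same probability in both models, and we work in the truncated one.

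Let $X$ be the record of sequences and feedback in the first $T_0$ rounds. Flipping $\nu_i$ changes each truncated logit by at most $2a/n$, and there are at most $bT_0$ observations. The KL divergence between the two resulting laws of $X$ is therefore at most $bT_0\cdot\frac12e^{1-\tau}(2a/n)^2$. By convexity of KL, this also bounds the conditional mutual information $I(\nu_i;X\mid\nu_{-i})$. The coordinates of $\nu$ are independent, so
$$I(\nu;X)\le\sum_iI(\nu_i;X\mid\nu_{-i})\le\frac{80e\,T_0\,a^2e^{-a}}n\le\frac n{16a^2}.$$

Let $\mathbb P_0$ be the product of the marginal laws of $\nu$ and $X$. Hoeffding's inequality and a union bound over the played items give
$$\mathbb P_0(\mathcal E)\le bT\,e^{-n/(2a^2)}\le e^{-7n/(16a^2)} .$$
The data-processing inequality gives
$$\mathbb P(\mathcal E)\log\frac1{\mathbb P_0(\mathcal E)}\le I(\nu;X)+\log2\le\frac{2n}{16a^2}.$$
Hence $\mathbb P(\mathcal E)\le2/7$. ∎

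**Proof of Corollary 1.** Write $G=\sqrt{e^D/b}$.

For the upper bound, the regret never exceeds $2T$, which settles the case $G\ge T$. If $G<T$, then $D\le\log(bT^2)$. Theorem 1 with $m=1$ and $\delta=1/(2T)$ then gives the claim, since $D$ and $\Lambda$ are both $O(\log(2bT))$.

For the lower bound, first suppose $\log G<9$. Since $\min\{T,d^2\}\le d\sqrt T$, we have $\mathcal R\le C\min\{T,d\sqrt T\}$, and part 1 of Theorem 2 suffices.

Otherwise apply part 2 with $a=\min\{\log G,\ 9+\log T\}$. The assumption on $d$ permits this choice, and the resulting bound is at least $c\min\{T,d^2G\}/a^4$. The larger of this bound and that of part 1 is at least $c\,\mathcal R/\log^4(2T)$. ∎

**Proof of Proposition 1.** Let $n=d-1$. Two independent uniform vectors in $\{\pm1\}^n$ have inner product above $2n/D$ with probability at most $e^{-2n/D^2}\le(2T)^{-2}$. So there exist $y_1,\dots,y_T\in\{\pm1\}^n$ with all pairwise inner products at most $2n/D$. Set $A_t=\{x_t\}$, where
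$$x_t=\tfrac1{\sqrt2}\big(1,\,y_t/\sqrt n\big),\qquad u_0=\tfrac D{\sqrt2}(-1,\,0),\qquad u_t=\tfrac D{\sqrt2}\big(-1,\,y_t/\sqrt n\big).$$
In the Exponential scenario, $E_t(\langle x\rangle,q)=1.6\,q(x)-0.6$, while the empty sequence earns $-0.2$.

Under $u_t$ we have $p(x_t)=1/2$. So under $u_t$ an optimistic algorithm plays $\langle x_t\rangle$ in round $t$ with probability at least $3/4$.

Under both $u_0$ and $u_t$, each item offered before round $t$ succeeds with probability at most $e^{1-D/2}$. Couple the two runs by using the same uniform variables for the outcomes and the same internal randomness. They then agree up to and including the choice in round $t$, except with probability at most $Te^{1-D/2}\le1/8$.

Hence under $u_0$ the algorithm plays $\langle x_t\rangle$ with probability at least $5/8$. Each such play has regret at least $0.4-1.6e^{-D/2}\ge0.32$. Summing over $t$ gives $T/5$. ∎

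## C Further Related Work

For single-item logistic bandits, Faury et al. (2020) first moved the factor $e^D$ to an additive term. Abeille et al. (2021), Lee et al. (2024) and Bakhtiari et al. (2025) obtain leading terms that shrink with the variance or the cost of the best arm. Bae and Lee (2026) obtain a $\sqrt{dT}$ rate for finitely many arms and oblivious contexts, with a coefficient of order $e^D$. Our leading term is a worst-case one and does not include these refinements.

Several of our tools are borrowed.

- Weighting errors by the probability of observing them goes back to Wang and Chen (2017), and is used in this model by Santara et al. (2021). Lemma 2 is a truncated form of that argument. Using variances to remove the list length follows Vial et al. (2022) and Liu et al. (2023).
- The passage from log-likelihood to Hellinger distance in Lemma 4 is standard (Zhang, 2006; Foster et al., 2021). The mild dependence of Bayesian mixtures on the parameter norm is known from Kakade and Ng (2004) and Foster et al. (2018).
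- Lemma 6 is an eluder-type argument (Russo and Van Roy, 2013). It combines the elliptical potential (see Abbasi-Yadkori et al., 2011) with uncertainty weights like those of He et al. (2022).
- Our audits resemble the random sampling used in apple tasting (Helmbold et al., 2000). Driving a contextual bandit algorithm by online forecasts is the approach of Foster and Rakhlin (2020).
- Hard logistic instances built from nearly orthogonal vectors appear in Dong et al. (2019) and Bakhtiari et al. (2025). Rajaraman et al. (2024) prove information-theoretic bounds on the initial learning cost of nonlinear bandits. Part 1 of Theorem 2 is the usual hypercube argument, adapted to sequences. Other failures of optimism are given by Lattimore and Szepesvári (2017) and Rajaraman et al. (2024).

To our knowledge, the capping of confidence bounds by audited probes and the resulting dependence $\sqrt{e^D/b}$ on the budget, with its matching lower bound, are new.
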